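# RANDOMIZED A POSTERIORI ERROR ESTIMATION IN NEARLY LINEAR TIME ON ARBITRARY SIMPLICIAL MESHES FOR DISTRIBUTED CONTROL OF THE POISSON EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed control of the Poisson equation with gradient tracking in a fixed polyhedral Lipschitz domain of any dimension. The data and the approximations are piecewise polynomials described by rational numbers. Each may have its own mesh, and no condition is placed on angles, aspect ratios or alignment. For the problem without control constraints, a randomized algorithm determines the total error in state and control up to a factor $1\pm\varepsilon$ and an additive term $2^{-b}$, with probability $1-\delta$, in $N(b/\varepsilon)^{O(1)}\log(2/\delta)$ bit operations. Here $N$ is the number of elements, and $b\ge\log_2N$ bounds the number of bits per element and per parameter. Box constraints are admitted for piecewise affine functions on a common mesh; on unrelated meshes they make the task 3SUM-hard. On a cube and without constraints, the error of the control alone is found with the same accuracy and cost, also for $L_2$ tracking. These are complexity results, and practical speed is not claimed.

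**AMS subject classifications.** 65N15, 65N30, 49M25, 68W20

## 1. Introduction.

On shape-regular meshes, the energy error of a finite element solution can be bounded from both sides, up to data oscillation, at a cost proportional to the number of elements (see, e.g., [4, 29]). Layers and edge singularities, however, call for stretched elements, and there the theory is much less complete. The upper and lower bounds of Kunert [20] differ by a matching function that depends on the unknown error. Estimators based on local problems can be inaccurate [11]. Kopteva [17, 18] removed the matching function and proved efficiency for certain planar meshes, under a maximum angle condition and further structural assumptions. Recent guaranteed bounds for distorted meshes can be found in [7]. To our knowledge, no estimator of nearly linear cost is known to be reliable and efficient on all tetrahedral meshes.

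For optimal control problems (see [3, 21]) there is a second difficulty. State, control and data are naturally resolved on different meshes, and the common refinement of two anisotropic meshes with $N$ elements may have of the order of $N^2$ cells.

Gaevskaya, Hoppe and Repin [12] applied functional estimates [26] to distributed control; see [22, 30] for extensions to control constraints. Their majorant holds for every conforming approximation and has no mesh-dependent constant. It becomes a number only after a flux has been chosen, and for this step they take a single shape-regular mesh. Some restriction is indeed needed. Section 8 gives a mesh of $N$ right triangles on which every flux of a fixed degree overestimates the squared error by a factor of at least $cN$. This leaves the question whether the error of an *arbitrary* piecewise polynomial approximation can be determined in about the time needed to read it.

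In this paper we show that it can, if randomization is allowed. "Nearly linear time" refers to the accuracy and cost stated in the abstract, in a fixed polyhedral Lipschitz domain.

* The residual norm for $-\Delta+\kappa$, and thus the energy error, is computable in nearly linear time in every fixed dimension and for every $\kappa\ge0$ (Theorem 5.4).
* So is the total error for the problem of [12], which equals the infimum of their majorant. Box constraints are covered for piecewise affine functions on a common mesh (Theorem 6.1).
* On a cube and without constraints, so is the error of the control in the combined norm of [12]. No approximate state is needed (Theorem 7.2).

The method is as follows. We test the residual with hat functions on Cartesian grids of all scales, which ignore the meshes. The resulting sequence is far too long to be written down. However, each element contributes to it a polynomial on the lattice points of a few polytopes. Its sums over sets defined by linear congruences can therefore be evaluated by Barvinok's algorithm. Such sums suffice to sample the sequence according to the squares of its entries, however strongly the contributions of different elements cancel.

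The ingredients have the following sources. Multilevel norm equivalences are due to [5, 19, 24] and are used for residual evaluation in [8, 15]. The sampling scheme adapts ideas from data stream algorithms [1, 6, 16]. Closest to our use of it is [28], where the input consists of axis-parallel boxes. The evaluation of a quadratic form from samples and a sparse matrix polynomial appears in [14]. Lattice sums are computed by [2, 9]. We also mention the nearly linear algorithm [23] for the $L_2$ distance between piecewise linear functions on two planar triangulations, and the randomized estimators [27], which rely on dual solves in a reference discretization.

## 2. Problem statement and form of the approximations.

Let $\Omega\subset(0,1)^n$, $n\ge2$, be a Lipschitz domain whose closure is a finite union of simplices with rational vertices. The letter $C$ denotes constants that depend only on $\Omega$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L_2(\Omega)$, and $Y_0:=H^1_0(\Omega)$.

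**Problem P.** Let $y^d\in Y_0$, $u^d,f\in L_2(\Omega)$, $a>0$, and constants $-\infty\le u_-<u_+\le\infty$ be given. For $u\in L_2(\Omega)$ let $y_u\in Y_0$ solve $-\Delta y_u=u+f$. Minimize

$$J(u):=\frac12\|\nabla(y_u-y^d)\|^2+\frac a2\|u-u^d\|^2\quad\text{subject to}\quad u_-\le u\le u_+ .\tag{2.1}$$

If both bounds are finite, we also allow $a=0$. If both are infinite, we call the problem *unconstrained*; this is the case studied in [12].

There is a unique solution $\bar u$, with state $\bar y$. The gradient of $J$ in $L_2(\Omega)$ is $y_u-y^d+a(u-u^d)$. Hence $\bar u(x)$ minimizes $\mathcal H_{\bar y}(x,\cdot)$ over $[u_-,u_+]$ for almost every $x$, where

$$\mathcal H_y(x,s):=\frac a2\big(s-u^d(x)\big)^2+s\,\big(y(x)-y^d(x)\big).$$

In the unconstrained case this means $\bar u=\xi(\bar y)$, with $\xi(y):=u^d+(y^d-y)/a$.

A *polytope* is a bounded set defined by finitely many rational linear inequalities, strict or not. A *piece* is a function $p\,\mathbf 1_P$, where $P$ is a polytope and $p$ is a polynomial with rational coefficients. Its *size* is the number of bits in the inequalities and in the full list of coefficients up to the degree of $p$.

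All data and approximations are given as sums of pieces supported in $\overline\Omega$, with $N$ pieces in total. The pieces may overlap in any way. The integer $b\ge2+\log_2N$ bounds the size of each piece and of each scalar parameter, and may be enlarged at will. This format includes finite element functions of any degree on unrelated simplicial meshes. Degenerate elements affect it only through the number of bits in their coordinates.

**DEFINITION 2.1.** *A quantity $X\ge0$ depending on the input is computable in nearly linear time if there is a randomized algorithm with the following property. For every input and all $\varepsilon,\delta\in\{\frac12,\frac14,\frac18,\dots\}$, it uses at most $CN(b/\varepsilon)^C\log(2/\delta)$ bit operations and returns a number $\tilde X$ such that*

$$|\tilde X-X|\le\varepsilon X+2^{-b}\quad\text{with probability at least }1-\delta .\tag{2.2}$$

The probability refers only to the random bits of the algorithm. It suffices to reach probability $0.9$, since the median of $C\log(2/\delta)$ independent runs then satisfies (2.2). We write "poly" for a quantity bounded by $C(b/\varepsilon)^C$.

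For a sum $v=\sum_ip_i\mathbf 1_{P_i}$ of input pieces, put

$$S(v):=\sum_i\max_{[0,1]^n}\big(|p_i|+|\nabla p_i|\big)\le2^{Cb}.$$

If $z$ is a measurable vector field with $|z|\le h\le\sqrt n$, then

$$\|v(\cdot+z(\cdot))-v\|_{L_2(\mathbb R^n)}\le C\,S(v)\,h^{1/2}.\tag{2.3}$$

Indeed, by convexity the $h$-neighborhood of $\partial P_i$ has volume at most $Ch$. Outside it, the $i$th piece changes by at most $h\max|\nabla p_i|\,\mathbf 1_{P_i}$.

## 3. The error and its representation.

For $y\in Y_0$ and an admissible control $u$, let $m_y(x):=\min_{u_-\le s\le u_+}\mathcal H_y(x,s)$ and

$$D(y,u):=\int_\Omega\big(\mathcal H_y(x,u(x))-m_y(x)\big)\,dx\ge0,$$

$$\mathbf C_y:=\frac12\|\nabla(y-y^d)\|^2-(\nabla y,\nabla(y-y^d))+(f,y-y^d)+\int_\Omega m_y\,dx .$$

In the unconstrained case $D(y,u)=\frac a2\|u-\xi(y)\|^2$, and the next identity is [12, Proposition 3.1].

**PROPOSITION 3.1.** *For every $y\in Y_0$ and every admissible $u$,*

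$$J(u)=\mathbf C_y+\frac12\|\nabla(y_u-y)\|^2+D(y,u).\tag{3.1}$$

*Proof.* Insert $y_u-y^d=(y_u-y)+(y-y^d)$ in (2.1), expand the square, and use $(\nabla y_u,\nabla(y-y^d))=(u+f,y-y^d)$. □

Since $D(\bar y,\bar u)=0$, we have $\mathbf C_{\bar y}=J(\bar u)$. Applying (3.1) to $(\bar y,u)$ and to $(y,\bar u)$, we obtain the errors of the control and of the state:

$$E_u:=J(u)-J(\bar u)=\tfrac12\|\nabla(y_u-\bar y)\|^2+D(\bar y,u),$$

$$E_y:=J(\bar u)-\mathbf C_y=\tfrac12\|\nabla(y-\bar y)\|^2+D(y,\bar u).$$

Strong convexity of $\mathcal H_{\bar y}(x,\cdot)$ gives $D(\bar y,u)\ge\frac a2\|u-\bar u\|^2$. In the unconstrained case,

$$E_u=\frac12\|\nabla(y_u-\bar y)\|^2+\frac a2\|u-\bar u\|^2,\qquad E_y=\frac12\|\nabla(y-\bar y)\|^2+\frac1{2a}\|y-\bar y\|^2,$$

and $E_u$ is the squared error in the combined norm of [12]. We call $E:=E_u+E_y$ the *total error*.

For $\kappa\ge0$, equip $Y_0$ with the product $((v,w)):=(\nabla v,\nabla w)+\kappa(v,w)$. Denote the norm by $\|\cdot\|_\kappa$ and the dual norm by $\|\cdot\|_{\kappa,*}$.

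**COROLLARY 3.2.** *We have*

$$E=\frac12\|\Delta y+u+f\|_{0,*}^2+D(y,u),\tag{3.2}$$

*and, in the unconstrained case,*

$$E_y=\frac12\|\Delta y+\xi(y)+f\|_{1/a,*}^2 .\tag{3.3}$$

*Proof.* Formula (3.2) restates (3.1). Formula (3.3) follows from $(-\Delta+1/a)(\bar y-y)=\Delta y+\xi(y)+f$. □

*Remark 3.1.* For the unconstrained problem, the majorant used in the computations of [12] is

$$\mathcal M(\beta,\tau)=\frac{1+\beta}2\|\tau-\nabla y\|^2+\frac{1+\beta}{2\beta}C_\Omega^2\|\operatorname{div}\tau+u+f\|^2+D(y,u),$$

where $C_\Omega$ is the Friedrichs constant, $\beta>0$ and $\tau\in H(\Omega,\operatorname{div})$. Its first two terms bound the first term of (3.2). Taking $\tau=\nabla y_u$ and $\beta\to0$ shows that $E=\inf\mathcal M$.

## 4. Two-sided estimates for the norm of a residual.

This section is deterministic, and its constants do not depend on $\kappa$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the product and norm of square summable sequences.

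### 4.1. Multilevel coefficients.

Let $h_j:=4^{-j}$, and let $j_0$ be the least nonnegative integer with $\kappa h_{j_0}^2\le1$. Then

$$h_{j_0}^{-1}\|v\|\le C\|v\|_\kappa,\qquad v\in Y_0,\tag{4.1}$$

by the Friedrichs inequality if $j_0=0$, and by the minimality of $j_0$ otherwise. For $k\in\mathbb Z^n$ put

$$\varphi_{jk}(x):=h_j^{1-n/2}\prod_{i=1}^n\big(1-|x_i/h_j-k_i|\big)_+,\qquad\omega_{jk}:=h_j\big(k+(-1,1)^n\big).$$

The base $4$ makes the normalizing factor rational. Let

$$\Lambda:=\{(j,k):\ j\ge j_0,\ \omega_{jk}\subset\Omega\},$$

and let $V_j\subset Y_0$ be the span of the $\varphi_{jk}$ with $(j,k)\in\Lambda$. Nodal expansion shows that $V_j\subset V_{j+1}$. For $v=\sum_kc_k\varphi_{jk}$, the norm $\|v\|$ is equivalent to $h_j|c|$.

Let $\mathbf K$ be the matrix with entries $((\varphi_\lambda,\varphi_{\lambda'}))$, $\lambda,\lambda'\in\Lambda$, and let $\mathbf K_{jl}$ be its block for the levels $j,l$. To $R\in Y_0^*$ we associate the sequence $r=(R(\varphi_\lambda))_{\lambda\in\Lambda}$, whose part on level $j$ is $r_j$. Parts (i) and (ii) below are of a known type [19, 24]; we prove the version needed here.

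**PROPOSITION 4.1.**

(i) $\|\mathbf K_{jl}\|\le C\,2^{-|j-l|}$.

(ii) *There are rational numbers $0<c_1<c_2$, depending only on $\Omega$, such that $\|\mathbf K\|\le c_2$ and*

$$c_1\|R\|_{\kappa,*}^2\le|r|^2\le c_2\|R\|_{\kappa,*}^2\qquad\forall R\in Y_0^*.$$

(iii) *Let $R(v)=(F,\nabla v)+(g,v)$, where $g$ and the components of $F$ are sums of pieces, and let $S=S(g)+\sum_iS(F_i)$. Then $|r_j|\le CS\,2^{-j}$.*

*Proof.* (i) Let $l\ge j$, and let $v\in V_j$ and $w\in V_l$ have coefficients $c$ and $c'$. On each cell $Q$ of the grid of width $h_j$, the function $v$ is multilinear and therefore harmonic. Green's formula and inverse inequalities give

$$|(\nabla v,\nabla w)|\le\sum_Q\|\nabla v\|_{\partial Q}\|w\|_{\partial Q}\le Ch_j^{-3/2}h_l^{-1/2}\|v\|\,\|w\|\le C(h_l/h_j)^{1/2}|c|\,|c'| .$$

Moreover, $\kappa|(v,w)|\le C\kappa h_jh_l|c||c'|\le C(h_l/h_j)|c||c'|$.

(ii) By (i), the operator $\Psi c:=\sum_\lambda c_\lambda\varphi_\lambda$ is bounded from $\ell_2(\Lambda)$ to $Y_0$, and $\mathbf K=\Psi^*\Psi$. If $e$ is the Riesz representative of $R$, then $r=\Psi^*e$. This proves the upper bounds.

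For the lower bound it suffices to write each $v\in Y_0$ as $\Psi c$ with $|c|\le C\|v\|_\kappa$. Extend $v$ by zero. Let $I_jv$ be the continuous piecewise multilinear function whose value at $h_jk$ is the mean of $v$ over $\omega_{jk}$, for all $k\in\mathbb Z^n$. The operator $I_j$ is local, is bounded in $L_2(\mathbb R^n)$, and reproduces affine functions. We split $v$ at the frequency $1/h_j$ and apply the Bramble–Hilbert lemma to the low-frequency part. This gives

$$\sum_jh_j^{-2}\|v-I_jv\|^2\le C\int_{\mathbb R^n}\sum_jh_j^{-2}\min\{1,h_j^4|\zeta|^4\}\,|\hat v(\zeta)|^2d\zeta\le C\|\nabla v\|^2 .$$

Let $I_j^0v\in V_j$ be obtained by setting the nodal values with $\omega_{jk}\not\subset\Omega$ to zero, and let $\varrho(x):=\operatorname{dist}(x,\partial\Omega)$. By Hardy's inequality for Lipschitz domains,

$$\sum_jh_j^{-2}\|I_jv-I_j^0v\|^2\le C\sum_jh_j^{-2}\int_{\{\varrho\le2\sqrt n\,h_j\}}v^2\,dx\le C\|v/\varrho\|^2\le C\|\nabla v\|^2 .$$

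Put $v_{j_0}=I^0_{j_0}v$ and $v_j=I_j^0v-I_{j-1}^0v\in V_j$ for $j>j_0$. Then $\sum_jv_j=v$ in $L_2(\Omega)$. The last two estimates and (4.1) yield $\sum_jh_j^{-2}\|v_j\|^2\le C\|v\|_\kappa^2$, as required.

(iii) Let $v\in V_j$ have coefficients $c$, and let $P\subset[0,1]^n$ be a polytope with interior points. By convexity, $\partial P$ has area at most $2n$, and its part in a grid cell has area at most $2nh_j^{n-1}$. Hence

$$\int_{\partial P}|v|\le Ch_j^{-1/2}\|v\|\le Ch_j^{1/2}|c| .$$

Integrating by parts on each piece of $F$, we obtain $|R(v)|\le CSh_j^{1/2}|c|$. □

### 4.2. Removal of the equivalence constants.

**PROPOSITION 4.2.** *For $0<\varepsilon\le\frac12$ there is a matrix $\mathbf G$ with $\|\mathbf G\|\le C\log(1/\varepsilon)$ such that*

$$(1-\varepsilon)\|R\|_{\kappa,*}^2\le\langle r,\mathbf Gr\rangle\le(1+\varepsilon)\|R\|_{\kappa,*}^2\qquad\forall R\in Y_0^* .\tag{4.2}$$

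*A row of level $j$ has at most $C\varepsilon^{-C}$ nonzero entries, on levels within $C\log(1/\varepsilon)$ of $j$. For rational $\kappa$, the row can be computed in time polynomial in $j$, $1/\varepsilon$ and the size of $\kappa$.*

*Proof.* Let $\mathbf B:=\mathbf I-\mathbf K/c_2$ and $\mathbf G^0:=c_2^{-1}\sum_{i=0}^{d-1}\mathbf B^i$. Since $0\le\mathbf B\le\mathbf I$, we have $\|\mathbf G^0\|\le d/c_2$. Furthermore,

$$\Psi\mathbf G^0\Psi^*=I-(I-\Psi\Psi^*/c_2)^d,\qquad c_1I\le\Psi\Psi^*\le c_2I .$$

Thus, for some $d\le C\log(1/\varepsilon)$, the matrix $\mathbf G^0$ satisfies (4.2) with $\varepsilon/2$ in place of $\varepsilon$.

For complex $\zeta$, let $\mathbf B(\zeta)$ have the blocks $\zeta^{|j-l|}\mathbf B_{jl}$. By Proposition 4.1(i), this function is analytic for $|\zeta|<2$, and $\|\mathbf B(\zeta)\|\le c_3$ for $|\zeta|\le3/2$, with a constant $c_3\ge2$. Write

$$c_2^{-1}\sum_{i=0}^{d-1}\mathbf B(\zeta)^i=\sum_{s\ge0}\zeta^s\mathbf G_s .$$

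Cauchy's estimate gives $\|\mathbf G_s\|\le c_2^{-1}c_3^d(2/3)^s$. Hence, for some $m\le C\log(1/\varepsilon)$, the matrix $\mathbf G:=\sum_{s\le m}\mathbf G_s$ satisfies $\|\mathbf G-\mathbf G^0\|\le\varepsilon/(2c_2)$. Together with Proposition 4.1(ii), this proves (4.2) and the bound for $\|\mathbf G\|$.

Up to the factor $c_2^{-1}$, the entries in row $\lambda=(j,k)$ are sums of products of entries of $\mathbf B$ along chains $\lambda=\lambda_0,\dots,\lambda_i$ with $i<d$. In such a chain consecutive supports overlap, and the absolute level differences add up to at most $m$. So all members have levels in $[j-m,j+m]$ and centers within $2d\,4^mh_j$ of $h_jk$ in the maximum norm. There are at most

$$(2m+1)(4d\,16^m+1)^n\le C\varepsilon^{-C}$$

such indices. On this set the row is computed by recursion in the length of the chain and the accumulated level difference. □

## 5. Evaluation of the estimates.

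By Proposition 4.1(iii), about $Cb$ levels are relevant in (4.2). They contain up to $2^{Cb}$ indices. We now evaluate (4.2) by visiting only poly many of them.

### 5.1. Sums over lattice points.

We use the following result of Barvinok [2], in the weighted form given in [9]:

(B) *In fixed dimension, the sum of a rational polynomial over the integer points of a rational polytope can be computed in time polynomial in the encoding length and the degree.*

Strict inequalities are harmless here: after clearing denominators, they can be replaced by non-strict ones with the same integer solutions.

**LEMMA 5.1.** *For pieces $v,w$ of size at most $b$, the function $t\mapsto\int_{\mathbb R^n}v(x)w(x-t)\,dx$ coincides everywhere with a sum of pieces that can be computed in time $Cb^C$.*

*Proof.* Let $v=p\mathbf 1_P$ and $w=q\mathbf 1_Q$. We may assume that $P$ and $Q$ are closed. The polytope $P(t):=P\cap(Q+t)$ is given by inequalities with fixed normals and right-hand sides affine in $t$.

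Any $n$ of the inequalities with independent normals, taken as equations, determine a point that depends affinely on $t$. The slack of each inequality at each of these points is also affine in $t$. Since $n$ is fixed, the signs of all slacks divide $\mathbb R^n$ into polynomially many convex cells, which can be listed in polynomial time.

On one cell, the same points are vertices of $P(t)$, with the same active inequalities. Hence the face lattice of $P(t)$ is constant there. If $P(t)$ has no interior, the integral is zero. Otherwise the cell is contained in $P-Q$ and is bounded. We then take the barycentric subdivision of $P(t)$ formed with the averages of the vertices of its faces. It has polynomially many simplices, whose vertices are affine in $t$. Their determinants do not vanish on the cell and so keep their signs. Transformation to the reference simplex gives the integral of $p(x)q(x-t)$ over each simplex as a polynomial in $t$. All polynomials involved have a fixed number of variables and degree at most $Cb$. □

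Let $r$ be a sequence indexed by the integers $0\le x<L$, where $L=2^\ell$. A *window* is a set of the form $\{x:\ (\alpha x+\alpha')\bmod M\in I\}$. Here $\alpha,\alpha',M$ are integers between $0$ and $L^2$, $M\ge1$, and $I\subset[0,M)$ is an interval with integer endpoints. A *window sum* is the sum of $r(x)$ over an intersection of four windows.

**LEMMA 5.2.** *Let $w$ be a piece on $\mathbb R^n$, and let $x(k)$ be an affine function with integer coefficients. The sum of $w(k)$ over those $k\in\mathbb Z^n$ for which $x(k)$ lies in four given windows can be computed in polynomial time.*

*Proof.* The number $x(k)$ lies in a window if and only if $\alpha x(k)+\alpha'-Mk'\in I$ for an integer $k'$, which is then unique. So we have to sum a polynomial over the integer points of a polytope in $\mathbb R^{n+4}$, and (B) applies. □

### 5.2. Sampling by means of window sums.

It is essential below that pairwise independence suffices, because it can be obtained from windows.

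**PROPOSITION 5.3.** *Let $r,z$ be sequences of length $L=2^\ell$, $\ell\ge1$, and let $0<\varepsilon<1$. There is a randomized procedure that finds a number $Y$ with*

$$|Y-\langle r,z\rangle|\le\varepsilon|r|\,|z|\quad\text{with probability at least }0.9 .$$

*It uses window sums of $r$, entries of $r$ and $z$, and arithmetic operations, all in numbers polynomial in $\ell/\varepsilon$.*

*Proof.* The procedure below returns $0$ if $r=0$, so let $r\ne0$.

*Step 1: hashing.* Following [10], draw $\alpha,\alpha'$ independently and uniformly from $\{0,\dots,L^2-1\}$, and put

$$H(x):=\big\lfloor\big((\alpha x+\alpha')\bmod L^2\big)/L\big\rfloor .$$

The values $H(x)$ are uniform on $\{0,\dots,L-1\}$ and pairwise independent. Indeed, $(\alpha x+\alpha')\bmod L^2$ is uniform and independent of $\alpha$. If $x'-x$ is $2^s$ times an odd number, then $\alpha(x'-x)\bmod L^2$ is uniform on the multiples of $2^s$, and $2^s$ divides $L$.

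For $0\le i\le\ell$, the set $U_i:=\{x:H(x)<2^{-i}L\}$ is a window. It contains a given $x$ with probability $2^{-i}$.

*Step 2: an ideal estimator.* Fix $T>0$. If $r(x)^2\ge T/L$, let $i(x)\le\ell$ be the least integer $i\ge0$ with $2^ir(x)^2\ge T$. Define

$$Z_T:=\{x:\ r(x)^2\ge T/L,\ x\in U_{i(x)}\},\qquad Y_T:=\sum_{x\in Z_T}2^{i(x)}r(x)z(x).$$

The mean of $Y_T$ differs from $\langle r,z\rangle$ by the terms with $r(x)^2<T/L$, and hence by at most $T^{1/2}|z|$. If $i(x)\ge1$, then $2^{i(x)}r(x)^2<2T$. By pairwise independence, the variance is

$$\sum_{r(x)^2\ge T/L}(2^{i(x)}-1)\,r(x)^2z(x)^2\le2T|z|^2 .$$

Consequently,

$$\mathbb E\big(Y_T-\langle r,z\rangle\big)^2\le3T|z|^2 .\tag{5.1}$$

*Step 3: finding the sample.* Given $0<\theta<1$, we construct a list of length polynomial in $\ell/\theta$. With probability at least $0.98$, it will contain $Z_T$ for all $T\ge\theta|r|^2$.

Put $K:=100(\ell+1)$, $\gamma:=\theta/K$ and $s_i:=r\mathbf 1_{U_i}$. By Markov's inequality, with probability at least $0.99$,

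$$|s_i|^2\le K2^{-i}|r|^2\qquad\text{for all }i.\tag{5.2}$$

Call $x$ *heavy* for $s_i$ if $s_i(x)\ne0$ and $s_i(x)^2\ge\gamma|s_i|^2$. If (5.2) holds and $T\ge\theta|r|^2$, then every $x\in Z_T$ is heavy for $s_{i(x)}$. It therefore suffices to list all heavy indices, for fixed $H$, with probability at least $0.99$.

Let $B$ be the least power of two with $B\ge8\ell/\gamma$. If $B>L$, we list all indices. Otherwise we draw independent copies $H',H''$ of $H$. We distribute the indices among $B$ classes according to the value of $\lfloor BH'(x)/L\rfloor$. We set $\sigma(x)=1$ if $H''(x)<L/2$, and $\sigma(x)=-1$ otherwise.

For each $i$, each class, each binary position $t$ and each $c\in\{0,1\}$, we form the sum of $\sigma(x)s_i(x)$ over the members of the class whose $t$th digit is $c$. This is a difference of two window sums of $r$, the four windows describing $U_i$, the class, the sign and the digit. For each $i$ and each class, we list the index whose $t$th digit, for every $t$, is the $c$ that gives the sum of larger modulus.

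Let $x$ be heavy for $s_i$. Consider the $2\ell$ sums for its class, with the term of $x$ removed. The sum of their squares has mean at most

$$\ell|s_i|^2/B\le s_i(x)^2/8 .$$

So, with probability at least $\frac12$, all of them are smaller than $|s_i(x)|/2$ in modulus, and then $x$ is listed. There are at most $(\ell+1)/\gamma$ heavy pairs $(i,x)$. After $\lceil\log_2(K/\gamma)\rceil$ independent repetitions, all of them are listed with probability at least $0.99$.

*Step 4: choice of $T$.* Run Step 3 with $\theta=1/300$. Let $\nu$ be the largest value of $2^ir(x)^2$ over all $i$ and all listed $x\in U_i$. By (5.1) with $z=r$ and $T=|r|^2/300$, the set $Z_T$ is empty with probability at most $0.01$. Using (5.2), we find that with probability at least $0.97$,

$$|r|^2/300\le\nu\le K|r|^2 .\tag{5.3}$$

If $\nu=0$, return $0$. Otherwise put $T:=\varepsilon^2\nu/(300K)$, and repeat Steps 1 and 3 with new random numbers and $\theta=\varepsilon^2/(300^2K)$. Return the part $Y$ of the sum $Y_T$ that comes from listed indices.

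Under (5.3) we have $\theta|r|^2\le T\le\varepsilon^2|r|^2/300$. Then $Y=Y_T$ with probability at least $0.98$. By (5.1), $|Y_T-\langle r,z\rangle|\le\varepsilon|r||z|$ with probability at least $0.99$. The total probability of failure is at most $0.06$. □

### 5.3. Computation of norms.

**THEOREM 5.4.** *Let $g$ and the components of $F$ be arbitrary sums of pieces as in Section 2, let $\kappa\ge0$ be rational, and let $R(v)=(F,\nabla v)+(g,v)$. Then $\|R\|_{\kappa,*}^2$ and $\|g\|^2$ are computable in nearly linear time.*

*Proof.* Take $\mathbf G$ from Proposition 4.2, and let $r'$ be the part of $r$ on the levels $j\le j_1$. Note that $j_0\le Cb$. By Proposition 4.1(iii),

$$|\langle r,\mathbf Gr\rangle-\langle r',\mathbf Gr'\rangle|\le C\|\mathbf G\|S^22^{-j_1}\le2^{-b}$$

for some $j_1\le C(b+\log(1/\varepsilon))$. Let $z$ be the part of $\mathbf Gr'$ on the same levels. With $M=2\cdot4^{j_1}$, we encode $(j,k)$ injectively by the integer

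$$x=k_1+Mk_2+\dots+M^{n-1}k_n+M^nj,$$

and assign the value zero to unused integers. Then $r'$ and $z$ are sequences of length $2^\ell$ with $\ell\le Cj_1$.

We have $|r'||z|\le c_2\|\mathbf G\|\,\|R\|_{\kappa,*}^2$. Therefore Proposition 5.3, applied with accuracy $\varepsilon/(C\log(1/\varepsilon))$, and (4.2) give

$$\big|Y-\|R\|_{\kappa,*}^2\big|\le2\varepsilon\|R\|_{\kappa,*}^2+2^{-b}$$

with probability at least $0.9$. Halving $\varepsilon$ gives the accuracy required in (2.2).

It remains to bound the cost. Fix a level $j$. The complement of $\Omega$ is a finite union of closed rational polyhedra $\Pi_i$. We have $\omega_{jk}\subset\Omega$ if and only if $h_jk$ lies in none of the polyhedra $\Pi_i+h_j(-1,1)^n$. So the admissible $k$ are the integer points of at most $C$ disjoint polytopes of size poly.

The function $\varphi_{j0}$ and its derivatives are sums of $2^n$ pieces. By Lemma 5.1 with $t=h_jk$, the sequence $k\mapsto r'(j,k)$ is therefore the restriction to $\mathbb Z^n$ of a sum of $N\cdot$poly pieces of size poly. By linearity and Lemma 5.2, each entry and each window sum of $r'$ is a sum of $N\cdot$poly fractions, each of which is found in time poly.

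We add these fractions exactly, along a balanced binary tree and with fast integer multiplication. This costs $N\cdot$poly operations, since $\log_2N\le b$. An entry of $z$ is a linear combination of poly many entries of $r'$, with coefficients supplied by Proposition 4.2. The remaining work in Proposition 5.3 consists of poly many comparisons and products of such numbers, and of one sum with poly many terms. Hence the total cost is $N\cdot$poly.

For $\|g\|^2$, put $h=4^{-j_1}$ and $r(k)=h^{n/2}g(hk)$. Then $|r|$ is the $L_2(\mathbb R^n)$ norm of the step function $g(h\lfloor\cdot/h\rfloor)$. By (2.3), $|r|^2$ differs from $\|g\|^2$ by at most $2^{-b-1}$ for some $j_1\le Cb$. The sequence $r$ is again the restriction of a sum of pieces, and we apply Proposition 5.3 with $z=r$. □

*Remark 5.1.* If $y\in Y_0$ approximates the solution $y^*\in Y_0$ of $-\Delta y^*+\kappa y^*=f$, then $\|y-y^*\|_\kappa=\|\Delta y-\kappa y+f\|_{\kappa,*}$. For piecewise polynomial $y$ and $f$, Theorem 5.4 thus determines the energy error for the Poisson equation and for singularly perturbed reaction–diffusion equations on arbitrary meshes. Galerkin orthogonality is not used.

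## 6. A posteriori estimates for the state and the control.

**THEOREM 6.1.** *Let the data of Problem P, a function $y\in Y_0$ and an admissible control $u$ be given as in Section 2.*

(i) *For the unconstrained problem, $E$ and $E_y$ are computable in nearly linear time. No relation between the meshes of $y,u,y^d,u^d,f$ is required.*

(ii) *With box constraints, including the case $a=0$, the total error $E$ is computable in nearly linear time if $y,u,y^d,u^d$ are given as piecewise affine functions on one simplicial mesh. This mesh is arbitrary.*

*Proof.* Since $y\in Y_0$, its gradient is the sum of the gradients of its polynomials, each restricted to its polytope. Thus Theorem 5.4 applies to the dual norms in (3.2) and (3.3). In case (i) it also applies to $D(y,u)=\frac a2\|u-\xi(y)\|^2$.

In case (ii), each simplex is cut by at most two hyperplanes into polytopes on which the minimizer of $\mathcal H_y(x,\cdot)$ can be taken to be $u_-$, $u_+$ or $\xi(y)$. On these polytopes the integrand of $D(y,u)$ is a quadratic polynomial, and we integrate it exactly.

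Both terms of (3.2) are nonnegative, so their relative accuracy passes to the sum. The additive errors are controlled by replacing $b$ with $Cb$. □

For any quantity $X$ computed in this way, put

$$X^\ominus:=\frac{\tilde X-2^{-b}}{1+\varepsilon},\qquad X^\oplus:=\frac{\tilde X+2^{-b}}{1-\varepsilon}.$$

Since $J(\bar u)=\mathbf C_y+E_y$ and $J(u)=\mathbf C_y+E$, we obtain two-sided bounds for the cost functional.

**COROLLARY 6.2.** *In case* (i), *each of the enclosures*

$$\mathbf C_y+E_y^\ominus\le J(\bar u)\le\mathbf C_y+E_y^\oplus,\qquad\mathbf C_y+E^\ominus\le J(u)\le\mathbf C_y+E^\oplus$$

*holds with probability at least $1-\delta$. In case* (ii), *the second one does, and $\mathbf C_y\le J(\bar u)\le J(u)$.*

The number $\mathbf C_y$ is found by elementwise integration if $y$ and the data share a mesh.

## 7. A posteriori estimate for the control alone.

The total error is a poor bound for $E_u$ when the state is much less accurate than the control. On a cube the approximate state can be dispensed with.

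In this section $\Omega=(0,1)^n$ and the problem is unconstrained. Along with (2.1) we treat the functional

$$J(u):=\frac12\|y_u-y^d\|^2+\frac a2\|u-u^d\|^2,\qquad y^d\in L_2(\Omega).\tag{7.1}$$

For it, $E_u:=J(u)-J(\bar u)=\frac12\|y_u-\bar y\|^2+\frac a2\|u-\bar u\|^2$.

Let $A$ be the operator $-\Delta$ with Dirichlet conditions, acting on sine series. Put $\rho:=w_0+Aw_1+A^2w_2$, where $w_0=u+f$ and

$$\begin{aligned}
&w_1=a(u-u^d)-y^d,&&w_2=0,&&W(t)=1-e^{-t/a}&&\text{for (2.1)},\\
&w_1=-y^d,&&w_2=a(u-u^d),&&W(t)=t-\sqrt a\,\sin(t/\sqrt a)&&\text{for (7.1)}.
\end{aligned}$$

**PROPOSITION 7.1.** *With $\Phi(t):=\|e^{-tA/2}\rho\|^2$, we have*

$$2E_u=\int_0^\infty W(t)\,\Phi(t)\,dt .\tag{7.2}$$

*Proof.* Let $q=1$ for (2.1) and $q=2$ for (7.1). The functional $J$ is quadratic, with Hessian $a+A^{-q}$, and its gradient at $u$ is $A^{-q}\rho$. Let $\mu_i$ be the eigenvalues of $A$, and let $\rho_i$ be the coefficients of $\rho$ in the orthonormal eigenbasis. Then

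$$2E_u=\sum_i\frac{\rho_i^2}{\mu_i^q(1+a\mu_i^q)}.$$

In both cases $\int_0^\infty W(t)e^{-t\mu}dt=\mu^{-q}(1+a\mu^q)^{-1}$. Since $W\ge0$, we may interchange sum and integral. □

**THEOREM 7.2.** *Let $\Omega=(0,1)^n$ and $a>0$, let there be no control constraints, and let $u,y^d,u^d,f$ be given as in Section 2. Then $E_u$ is computable in nearly linear time for each of the functionals* (2.1) *and* (7.1).

*Proof.* *Step 1: quadrature.* The function $\Phi$ is nonincreasing, $W$ is nondecreasing, and $W(t)/t^3$ is nonincreasing. For (2.1) the last property follows from concavity. For (7.1) it amounts to $s-3\sin s/(2+\cos s)\ge0$ for $s\ge0$, and the left-hand side has the derivative $(1-\cos s)^2/(2+\cos s)^2$.

For $i\in\mathbb Z$ put $t_i=(1+\varepsilon)^i$ and $X_i=(t_i-t_{i-1})W(t_{i-1})\Phi(t_i)$. The three monotonicity properties give

$$X_i\le\int_{t_{i-1}}^{t_i}W\Phi\,dt,\qquad\int_{t_i}^{t_{i+1}}W\Phi\,dt\le(1+\varepsilon)^7X_i .\tag{7.3}$$

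Thus $\sum_iX_i\le2E_u\le(1+\varepsilon)^7\sum_iX_i$.

*Step 2: truncation.* Let $\tilde w_k$ be the extension of $w_k$ that is odd and $2$-periodic in each variable, and let $p_t(x)=(2\pi t)^{-n/2}e^{-|x|^2/(2t)}$. On $\Omega$,

$$e^{-tA/2}\rho=\sum_{k=0}^2\big((-\Delta)^kp_t\big)*\tilde w_k .\tag{7.4}$$

Let $S=\sum_kS(w_k)$. By (2.3) applied to the reflected pieces, $\|\tilde w_k(\cdot-z)-\tilde w_k\|\le CS|z|^{1/2}$ for $|z|\le1$. For $|z|>1$ this bound is trivial. For $k\ge1$ the kernel in (7.4) has mean zero, so the $k$th term has norm at most $CSt^{-k+1/4}$. The term with $k=0$ has norm at most $S$.

We have $W(t)\le t/a$ for (2.1), where $w_2=0$, and $W(t)\le t^3/a$ for (7.1). Hence

$$W(t)\Phi(t)\le CS^2a^{-1}t^{-1/2}\qquad\text{for }t\le1 .$$

For $t\ge1$, we have $W(t)\le2t$ and $\Phi(t)\le e^{1-t}\Phi(1)\le CS^2e^{-t}$, since $\mu_i\ge1$. By (7.3), the $X_i$ with $t_i\notin[2^{-Cb},Cb]$ add up to at most $2^{-b-1}$ if $C$ is large enough. At most $Cb/\varepsilon$ terms remain.

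*Step 3: evaluation of one term.* Fix a remaining $t=t_i$ and an integer $b'\ge b$. Each kernel in (7.4) differs by at most $2^{-b'}$ in $L_1(\mathbb R^n)$ from a single piece of size polynomial in $b'/\varepsilon$. To obtain this piece, restrict the kernel to a cube with a rational side of order $(b't)^{1/2}$. On this cube $|x|^2/t\le Cb'$, so the exponential may be replaced by a Taylor polynomial of degree $Cb'$. Finally, round the coefficients.

The side of the cube is at most $Cb'$. Hence at most $(Cb')^n$ reflected copies of each input piece contribute to (7.4) on $\Omega$. By Lemma 5.1, we can compute a sum $v$ of $N(b'/\varepsilon)^C$ pieces in $\overline\Omega$, of size at most $(b'/\varepsilon)^C$, such that

$$\|v-e^{-tA/2}\rho\|\le CS\,2^{-b'} .$$

Theorem 5.4 gives $\|v\|^2$ with relative error $\varepsilon$ and additive error $2^{-b'}$. We evaluate $W(t_{i-1})$ to within $2^{-b'}$. Since $\Phi(t)\le2^{Cb}$, this yields $X_i$ up to an error of $\varepsilon X_i+2^{Cb-b'}$.

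Choose $b'=C'(b+\log_2(1/\varepsilon))$ with $C'$ sufficiently large. Choose the individual probabilities of failure so that they add up to at most $0.1$. All $X_i$ are nonnegative, so summation gives $E_u$ up to an error of $C\varepsilon E_u+2^{-b}$. It remains to reduce $\varepsilon$ by a constant factor. □

## 8. Implementation and its limits.

The algorithms treat the pieces one at a time. They use neither the connectivity of the meshes nor their common refinement. We first show that the usual choice of the flux cannot replace them.

*Example.* Let $\Omega=(0,1)^2$ and $s=1/m$, with $m\ge4$ even. Divide $\Omega$ by the lines $x_1=\frac12$, $x_1=\frac12+s^2$ and $x_2=is$. Halve each rectangle by a diagonal, so that consecutive rows are mirror images of each other. This gives $6m$ right triangles.

Consider the unconstrained problem with $a=1$ and $y^d=u^d=0$. Let $f=(-1)^is^{-2}$ on the narrow rectangle $K_i$ of row $i$, and $f=0$ elsewhere. By symmetry, $f$ is orthogonal to all interior hat functions. So the discrete optimal pair with piecewise affine states is $(y,u)=(0,0)$, and $E=\frac12\|f\|_{0,*}^2$.

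For odd $i$, the function $f$ has mean zero on $Q_i=(\frac12,\frac12+s)\times((i-1)s,(i+1)s)$. The trace and Poincaré inequalities give $|\int_{Q_i}fv|\le Cs\|\nabla v\|_{Q_i}$. Summing over $i$, we get $E\le Cs$.

Now let $\tau\in H(\Omega,\operatorname{div})$ be piecewise polynomial of degree $k$ on this mesh, and let $\Omega_i$ be the $i$th row. We bound the flux through the vertical sides of $K_i$ by an inverse inequality on the adjacent wide triangles. For the horizontal sides we use the triangles inside $K_i$. In both cases the bound is $C_ks^{1/2}\|\tau\|_{\Omega_i}$. Therefore

$$s=\Big|\int_{K_i}f\,dx\Big|\le C_ks^{1/2}\big(\|\tau\|_{\Omega_i}+\|\operatorname{div}\tau+f\|_{\Omega_i}\big).$$

Squaring and summing over the $m$ rows shows that $\mathcal M(\beta,\tau)\ge c_k>0$ for all $\beta>0$. Thus $\mathcal M/E$ grows at least in proportion to the number of elements.

Next we show that the common mesh in Theorem 6.1(ii) cannot be expected to be superfluous. The problem 3SUM asks whether three sets $\mathcal A,\mathcal B,\mathcal C$ of at most $N$ integers contain elements with $i+j=k$. It is conjectured that, for integers bounded by a sufficiently large power of $N$, no randomized algorithm solves it in time $O(N^{2-\gamma})$ with $\gamma>0$ (see [13, 25]).

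**PROPOSITION 8.1.** *Let $\Omega=(0,1)^2$, $a=1$, $u_-=0$ and $u_+=\infty$. Suppose that, for arbitrary sums of pieces, $E$ can be approximated as in* (2.2), *with $\varepsilon=\delta=\frac14$, in $O(N^{2-\gamma}b^C)$ operations for some $\gamma>0$. Then the 3SUM conjecture is false.*

*Proof.* After a shift, we may assume that the three sets lie in $\{0,\dots,U\}$. Put $h=1/(4U+1)$. Let $\chi_1,\chi_2,\chi_3$ be the characteristic functions of the unions of the following strips in $\Omega$:

$$4i\le\frac{x_1}h<4i+1\ \ (i\in\mathcal A),\qquad4j\le\frac{x_2}h<4j+1\ \ (j\in\mathcal B),\qquad4k\le\frac{x_1+x_2}h<4k+2\ \ (k\in\mathcal C).$$

Take $u^d=\chi_1+\chi_2+\chi_3-2$ and $y=u=y^d=f=0$. By (3.2),

$$E=\frac12\int_\Omega(u^d)_+^2\,dx=\frac{h^2}2\,\#\{(i,j)\in\mathcal A\times\mathcal B:\ i+j\in\mathcal C\}.$$

There are $O(N)$ pieces, and we can choose $b=O(\log N)$ with $2^{-b}<h^2/8$. Then (2.2) distinguishes $E=0$ from $E\ge h^2/2$. □

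*Remark 8.1.* The results have three limitations. First, unlike the majorant of [12], the computed bounds hold with probability $1-\delta$ rather than with certainty. We do not know whether a deterministic algorithm of the same cost exists. Second, the exponent $C$ in Definition 2.1 comes from (B) and Proposition 4.2 and is large; the algorithms have not been implemented. Third, they return global errors and provide no elementwise indicators for mesh refinement.
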